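# Learning Decision Trees of Logarithmic Depth with Monotone DNF Leaves

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that decision trees of depth $O(\log n)$ whose leaves are polynomial size monotone DNF are exactly learnable in randomized polynomial time from membership and equivalence queries. The terms may have any length, and the same variables may occur in the tree and in its leaves. The hypotheses are polynomial size circuits. The result extends to any boolean function of a constant number of such trees.

The divide and conquer method is guaranteed to be efficient when *every* tree built from the non-unate variables of the target is small. For monotone leaves we show that the existence of *one* shallow tree is enough.

## 1 Introduction

Suppose a function becomes a monotone DNF after a few well chosen questions about its input. Can we learn it if nobody tells us the questions?

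Bshouty [Bs95] proposed to find the questions along the way. His algorithm runs a learner for unate DNF until it meets a non-unate variable, branches on that variable, and continues in both branches. It has no control over which variable it meets. Its time bound is therefore the size of the largest tree that can be built in this way.

The largest tree can be exponentially bigger than the smallest. Let $f=y_i\oplus z$, where the index $i$ is given by $d$ address variables. This function has a tree of depth $d+2$. But each $y_i$ stays non-unate however the other $y_j$ are fixed, so branching on these variables first gives $2^{2^d}$ leaves.

In this paper we assume only that a tree of logarithmic depth with monotone DNF leaves exists. Our algorithm does not look for that tree. It uses the fact that every input has a *base*, a set of its ones that can be kept while any of the other ones are switched off without changing the value. We first learn functions with short bases. We then show that long bases can be recovered up to $O(\log n)$ errors, and that random restrictions turn what is left into a problem with short bases.

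This does not cover the whole hypothesis class of [Bs95]. We leave open polynomial size trees of unrestricted depth, and unate leaves whose orientations differ from leaf to leaf.

## 2 Results

All algorithms below are randomized, use membership and equivalence queries, and have polynomial size circuits as hypotheses. By [A88] they also give PAC-learning with membership queries under any distribution.

- A polynomial time algorithm for decision trees of depth $O(\log n)$ with polynomial size monotone DNF leaves. More generally, the tree may have polynomial size and any depth, provided that each path takes only $O(\log n)$ edges labeled 1.

Monotone DNF are learnable by [Val84, A88] and decision trees by [Bs93]. Trees with learnable leaves were studied in [BTW98], where the tree and the leaves use disjoint sets of variables and the partition is known. With shared variables and depth $d$, the monotone theory [Bs93] learns our class with an overhead of $n^{O(d)}$. We know of no earlier polynomial bound. Section 4.6 explains why the standard methods do not give one.

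- A polynomial time algorithm for $g(f_1,\dots,f_k)$, where $k$ is constant, $g$ is any boolean function and each $f_i$ is a tree as above.
- A polynomial time algorithm for decision trees of depth $O(\log n)$ in which a constant number of nodes on each path test a polynomial size monotone DNF instead of a variable.

The case with no tests of variables, that is, a function of a constant number of monotone DNF, follows from [TSM00].

All three results follow from one theorem (Result 1), which is stated in terms of bases and does not mention trees. The classes above can be written as monotone term decision lists [GLR01] in which neither the length of the terms nor the number of label alternations is bounded.

## 3 Preliminaries

We identify an assignment in $\{0,1\}^n$, $n\ge2$, with its set of ones $x\subseteq[n]$. We write $x_{>i}=x\setminus[i]$ and $[u,x]=\{y: u\subseteq y\subseteq x\}$. Two sets are *within $r$* of each other if their symmetric difference has at most $r$ elements. A monotone term is identified with its set of variables.

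A membership query returns the value of the target $f$ at a chosen point. An equivalence query proposes a circuit $h$. It returns "yes" if $h\equiv f$, and otherwise an arbitrary point where they differ.

A set $B$ is a *base* of $x$ if $B\subseteq x$ and $f$ is constant on $[B,x]$. A *base family* for $f$ is a family of sets that contains a base of every $x$. We say that $f$ *alternates at most $a$ times* on $[u,x]$ if its value changes at most $a$ times along every increasing chain in $[u,x]$.

A function is *$(N,d,a)$-guarded* if

1. it has a base family of at most $N$ sets, and
2. every $x$ has a subset $P$ with $|P|\le d$ such that $f$ alternates at most $a$ times on $[P,x]$.

We call $P$ a *guard* of $x$. The bases may have any size.

The procedure $\mathrm{Walk}(y,W)$ starts at $y$ and repeatedly deletes an element outside $W$ whose deletion does not change $f$. It returns the current set when no such element is left. This is the walk of [Val84, A88] with the elements of $W$ protected, and it uses $O(n^2)$ membership queries. An element whose deletion changes $f$ belongs to every base. Hence

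$$z=\mathrm{Walk}(y,W)\ \text{ and }\ B \text{ is a base of } z\quad\Longrightarrow\quad B\setminus W=z\setminus W. \tag{1}$$

## 4 Techniques and Results

### 4.1 Trees are guarded

**Lemma 1.**

(i) *Let $f$ be a decision tree with $s$ leaves and at most $d$ edges labeled 1 on each path. If the leaves are monotone DNF with $m$ terms in total, then $f$ is $(s+m,d,1)$-guarded.*

(ii) *If each $f_i$ is $(N_i,d_i,a_i)$-guarded, then every $g(f_1,\dots,f_k)$ is $(\prod N_i,\sum d_i,\sum a_i)$-guarded.*

(iii) *Let $f$ be a decision tree of depth $d$ with constant leaves. Suppose that on each path at most $k$ nodes test a monotone DNF with at most $m\ge1$ terms, and the other nodes test variables. Then $f$ is $(2^dm^k,2^kd,2^k)$-guarded.*

**Proof.** (i) Let $P$ be the set of variables that are tested and found to be 1 on the path of $x$. Every point of $[P,x]$ follows the same path. So $f$ equals one monotone DNF on $[P,x]$, and $P$ is a guard. If $f(x)=0$ then $P$ is a base of $x$. Otherwise $P\cup T$ is a base, where $T\subseteq x$ is a term of that DNF.

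(ii) Take the union of the bases of $x$ for $f_1,\dots,f_k$, and the union of its guards.

(iii) For a base, take the variables found to be 1 on the path of $x$, together with one satisfied term of each satisfied DNF on that path.

For a guard, consider the subtree that follows $x$ at variable nodes and takes both children at DNF nodes. It has at most $2^k$ leaves and fewer than $2^k$ DNF nodes. Let $P$ be the set of elements of $x$ tested at its variable nodes. On $[P,x]$, the function $f$ is determined by fewer than $2^k$ monotone functions, and each of them changes at most once along a chain. $\square$

### 4.2 Learning when the bases are short

Suppose we have a list of subsets of $x$ and one of them is a base. We can then compute $f(x)$ from the values of $f$ on the pairwise unions, without knowing which member is the base.

**Lemma 2.** *If a symmetric boolean matrix $A$ has a row whose entries all equal $\xi$, then $\bigvee_p\bigwedge_q A_{pq}=\xi$.*

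**Proof.** This is clear for $\xi=1$. For $\xi=0$, symmetry gives a column of zeros, so every row contains a zero. $\square$

We apply this once for each variable. A counterexample is processed by locating the last incorrect layer, as is done for automata in [RS93].

**Lemma 3.** *Suppose $g$ has a base family of at most $N$ sets, each of size at most $D$. Given $D$, a deterministic algorithm learns $g$ in time $\mathrm{poly}(n,N,2^D)$, using membership queries and at most $nN$ counterexamples.*

**Proof.** For $0\le i\le n$ keep a list $L_i$ of subsets of $[i]$ of size at most $D$. Initially $L_i=\{\emptyset\}$. The hypothesis has a gate $G(i,u)$ for each union $u=p\cup q$ with $p,q\in L_i$. On input $x$, its *intended value* is $g(u\cup x_{>i})$.

The gate $G(n,u)$ is the constant $g(u)$, found by a membership query. For $i<n$, put $v=u\cup(x\cap\{i+1\})$ and define

$$G(i,u)=\bigvee_{p\in L_{i+1},\,p\subseteq v}\ \ \bigwedge_{q\in L_{i+1},\,q\subseteq v}G(i+1,p\cup q).$$

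The output gate is $G(0,\emptyset)$, whose intended value is $g(x)$.

Given a counterexample $x$, find all intended values by membership queries. Choose an incorrect gate $G(i,u)$ with $i$ as large as possible. Then $i<n$, and all gates of layer $i+1$ are correct on $x$.

Let $B$ be a member of the base family that is a base of $u\cup x_{>i}=v\cup x_{>i+1}$. Put $p=B\cap[i+1]\subseteq v$. For every $q\subseteq v$, the point $p\cup q\cup x_{>i+1}$ lies in $[B,u\cup x_{>i}]$. If $p$ were in $L_{i+1}$, Lemma 2 would show that $G(i,u)$ is correct. Hence $p\notin L_{i+1}$.

Add to $L_{i+1}$ all subsets of $v$ of size at most $D$. There are at most $2^{2D+1}$ of them, and one is the missing set $B\cap[i+1]$. So each list is extended at most $N$ times and has at most $1+N2^{2D+1}$ members. $\square$

### 4.3 Random masks

From now on $f$ is $(N,d,a)$-guarded with base family $\mathcal F$. We may assume $1\le a\le n$. Let $\mathcal U_j$ be the family of unions of at most $j$ members of $\mathcal F$, including the empty union. Put $\mathcal U=\mathcal U_a$ and $Q=(N+1)^a$, so that $|\mathcal U|\le Q$. These families are used only in the analysis.

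Set $r_0=0$, and for $0\le j\le a$ define

$$M_j=64n\cdot8^{d+r_j},\qquad k_j=\lceil\log_3(64nQ^3M_j^2)\rceil,\qquad r_{j+1}=81k_j .$$

Then $r_j\le k_j\le r_{j+1}$. Since $k_j=O(d+r_j+\log(nQ))$, we have

$$k_a\le 2^{O(a)}(d+\log(nN)). \tag{2}$$

A *mask* is a random subset of $[n]$ that contains each element independently with probability $1/8$. For each $j$, the algorithm draws a list $\mathcal W_j$ of $M_j$ independent masks. Masks are counted with multiplicity. These are the only random choices it makes.

We say that a set $w$ *$j$-splits* $X$ if $|X\cap w|\le|X|/2+k_j$. Equivalently,

$$|X|\le 2|X\setminus w|+2k_j. \tag{3}$$

**Lemma 4.** *With probability at least $3/4$, the following hold for all $0\le j\le a$.*

- (M1) *Every set of size at most $d+r_j$ is contained in more than $n$ masks of $\mathcal W_j$.*
- (M2) *Every $X\subseteq[n]$ is $j$-split by all but at most $n$ masks of $\mathcal W_j$.*
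- (M3) *For all $w,w'\in\mathcal W_j$, all $B,B'\in\mathcal F$ and all $U,U'\in\mathcal U$, the set $w\cup w'$ $j$-splits both $(B\triangle B')\setminus U$ and $B\setminus(U\cup U')$.*

The proof is in the appendix. In Lemmas 5–8 we assume (M1)–(M3). These properties do not involve the counterexamples, so the teacher may see the masks.

### 4.4 Approximating a long base

Replacing a long term by a set that contains most of it goes back to Blum and Rudich [BR92]. Alman, Nadimpalli, Patel and Servedio [ANPS25] call such a set a stem, and they use noise to suppress the other long terms. For a $k$-term DNF their stems may miss $2k$ literals. We need an error that is logarithmic in the number of terms.

By (1), a walk reveals a base outside the protected set. Walks with different masks reveal different parts, but possibly of different bases. Property (M3) lets us combine them: two bases that agree outside two masks are close everywhere.

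The procedure $\mathrm{Extend}_j(y,c)$ receives a point $y$ and a set $c$ that has already been found. It does the following for every sequence $w_1,\dots,w_t\in\mathcal W_j$ with $1\le t\le a$.

1. Put $z_0=y$ and $z_i=\mathrm{Walk}(z_{i-1},c\cup w_i)$ for $1\le i\le t$. Let $z=z_t$.
2. For each $w\in\mathcal W_j$ compute $z^w=\mathrm{Walk}(z,c\cup w)$. Say that $w$ *agrees* if $z\setminus z^w\subseteq w_t$. If at most $n$ masks agree, go to the next sequence.
3. Put $c'=c$. While there is an agreeing $w$ such that $c'$ and $z^w$ differ in more than $8k_j$ places outside $c\cup w$, change $c'$ so that it equals $z^w$ outside $c\cup w$. When there is no such $w$, output $c'$.

**Lemma 5.** *Let $c$ be within $r_j$ of a member of $\mathcal U$.*

(i) *The loop in step 3 makes at most $n$ changes. Every output is within $26k_j$ of $c\cup B$, where $B\in\mathcal F$ is a base of the corresponding point $z$.*

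(ii) *Suppose that $C\subseteq y$, $|C\setminus c|\le d+r_j$, $f(C)\ne f(y)$, and $f$ alternates at most $a$ times on $[C,y]$. Then some output is within $26k_j$ of $c\cup B$ for a set $B\in\mathcal F$ with $B\subseteq y$ and $f(C\cup B)\neq f(C)$.*

**Proof.** (i) Let $U\in\mathcal U$ be within $r_j$ of $c$. Let $w$ agree, and let $B,B^w\in\mathcal F$ be bases of $z$ and $z^w$.

By (1), $B$ coincides with $z$ outside $c\cup w_t$, and $B^w$ coincides with $z^w$ outside $c\cup w$. Also $z$ coincides with $z^w$ outside $w_t$. Therefore
$$B\triangle B^w\subseteq c\cup w_t\cup w.$$
So the set $X=(B\triangle B^w)\setminus U$ satisfies $X\setminus(w_t\cup w)\subseteq c\setminus U$. By (M3) and (3),

$$|(B\triangle B^w)\setminus c|\le|X|+|U\setminus c|\le2|c\setminus U|+2k_j+|U\setminus c|\le4k_j .$$

Thus $z^w$ and $B$ differ in at most $4k_j$ places outside $c\cup w$.

Consider the error set $E=c'\triangle(c\cup B)$. It is disjoint from $c$, because $c\subseteq c'$ throughout. Before a change that uses $w$ we have $|E\setminus w|>4k_j$. After the change we have $|E\setminus w|\le4k_j$, and $E\cap w$ is the same as before. Hence $|E|$ decreases, and there are at most $n$ changes.

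When the loop ends, $|E\setminus w|\le12k_j$ for every agreeing $w$. More than $n$ masks agree, so by (M2) one of them $j$-splits $E$. Now (3) gives $|E|\le26k_j$.

(ii) Call a mask *lucky* if it contains $C\setminus c$. By (M1), more than $n$ masks of $\mathcal W_j$ are lucky. If $w$ is lucky, then a walk that starts in $[C,y]$ and protects $c\cup w$ stays in $[C,y]$.

For $z\in[C,y]$, let $\lambda(z)$ be the largest number of changes of $f$ along an increasing chain from $C$ to $z$. The function $\lambda$ is monotone and at most $a$. If $z'\subseteq z$ are points of $[C,y]$ with $f(z')\ne f(z)$, then $\lambda(z')<\lambda(z)$.

Choose any lucky $w_1$. Having defined $z_i$, look for a lucky $w$ with
$$\lambda(\mathrm{Walk}(z_i,c\cup w))<\lambda(z_i).$$
If there is one, take it as $w_{i+1}$, and otherwise stop. Every $z_i$ has $f(z_i)=f(y)\neq f(C)$, so $1\le\lambda(z_i)\le a$. The construction therefore stops at some $t\le a$, and the procedure tries this sequence.

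For this sequence, every lucky $w$ has $\lambda(z^w)=\lambda(z)$. We claim that every lucky $w$ agrees. Otherwise the walk to $z^w$ deletes an element $e\notin c\cup w_t$. The walk that produced $z$ could not delete $e$, so $f(z\setminus\{e\})\ne f(z)$. Since $C\subseteq z^w\subseteq z\setminus\{e\}$, we get
$$\lambda(z^w)\le\lambda(z\setminus\{e\})<\lambda(z),$$
a contradiction.

So this sequence produces an output. By (i) it is within $26k_j$ of $c\cup B$, where $B\in\mathcal F$ is a base of $z$. Finally, $C\cup B\in[B,z]$, and so $f(C\cup B)=f(z)=f(y)\ne f(C)$. $\square$

### 4.5 Learning from membership and equivalence queries

The algorithm keeps lists $\mathcal C_0,\dots,\mathcal C_a$ of *centers* and a list $S$ of *stems*. All of these are subsets of $[n]$. Initially $\mathcal C_0=S=\{\emptyset\}$ and the other lists are empty. Nothing is ever removed.

A *probe* is a pair $\beta=(\sigma,w)$ with $\sigma\in S$ and $w\in\mathcal W_a$. It *fits* $x$ if $\sigma\subseteq x$. Define

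$$\beta(x)=\sigma\cup(x\cap w),\qquad f_{\beta\gamma}(x)=f(\beta(x)\cup\gamma(x)).$$

For every pair of probes we run a copy of the algorithm of Lemma 3 on $f_{\beta\gamma}$, with $D=10k_a$. Its membership queries are answered by membership queries to $f$. Let $h_{\beta\gamma}$ be its current hypothesis. We ask an equivalence query with

$$H(x)=\bigvee_{\beta\text{ fits }x}\ \ \bigwedge_{\gamma\text{ fits }x}h_{\beta\gamma}(x).$$

Suppose $x$ is a counterexample. If $h_{\beta\gamma}(x)\ne f_{\beta\gamma}(x)$ for some pair, we give $x$ to that copy. Otherwise we perform a *refinement*. Let

$$Y=\{x\}\cup\{\beta(x)\cup\gamma(x):\beta,\gamma\text{ fit }x\}.$$

Every member of $Y$ is a subset of $x$. The refinement has two steps.

- (R1) For every $j<a$, every $c$ that is in $\mathcal C_j$ when the refinement begins, and every $y\in Y$, run $\mathrm{Extend}_j(y,c)$. Insert each output in $\mathcal C_{j+1}$, unless it is within $54k_j$ of a center already in that list.
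- (R2) For every center $c$ with $|c\setminus x|\le r_a$, add $c\cap x$ to $S$.

After a refinement we start copies for the new pairs of probes. In both cases we then ask the next equivalence query.

We first show that there are few centers, whatever the counterexamples are.

**Lemma 6.** *Every center in $\mathcal C_j$ is within $r_j$ of a member of $\mathcal U_j$, and $|\mathcal C_j|\le Q$.*

**Proof.** This holds for $j=0$. Let $c\in\mathcal C_j$ be within $r_j$ of $U\in\mathcal U_j$. By Lemma 5(i), every output obtained from $c$ is within $26k_j+r_j\le27k_j\le r_{j+1}$ of some $U\cup B\in\mathcal U_{j+1}$. Distinct centers of $\mathcal C_{j+1}$ are more than $54k_j$ apart. So no member of $\mathcal U_{j+1}$ is within $27k_j$ of two of them. $\square$

Next we check that Lemma 3 applies to each copy.

**Lemma 7.** *Every $f_{\beta\gamma}$ has a base family of at most $N$ sets, each of size at most $10k_a$.*

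**Proof.** Let $\beta=(\sigma,w)$ and $\gamma=(\sigma',w')$. For any $x$, let $B\in\mathcal F$ be a base of $\beta(x)\cup\gamma(x)$ for $f$. Put $B^-=B\setminus(\sigma\cup\sigma')$, so that $B^-\subseteq x\cap(w\cup w')$. If $x'\in[B^-,x]$, then
$$\beta(x')\cup\gamma(x')\in[B,\ \beta(x)\cup\gamma(x)].$$
Hence $B^-$ is a base of $x$ for $f_{\beta\gamma}$, and there are at most $N$ such sets.

A stem is a center with at most $r_a$ elements removed. By Lemma 6 there is $U\in\mathcal U$ with $|\sigma\setminus U|\le r_a$ and $|U\setminus\sigma|\le2r_a$. Choose $U'$ in the same way for $\sigma'$. The set $X=B\setminus(U\cup U')$ satisfies
$$X\setminus(w\cup w')\subseteq(\sigma\setminus U)\cup(\sigma'\setminus U').$$
By (M3) and (3), $|X|\le4r_a+2k_a$. Therefore
$$|B^-|\le|X|+|U\setminus\sigma|+|U'\setminus\sigma'|\le8r_a+2k_a\le10k_a.\qquad\square$$

It remains to show that every refinement makes progress. This is where the guards are used.

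**Lemma 8.** *There are at most $2(a+1)Q^22^{r_a}$ refinements.*

**Proof.** Call a set $\sigma$ *useful* if $c\cap U\subseteq\sigma\subseteq c$ for some center $c$ created during the run and some $U\in\mathcal U$ within $r_a$ of $c$. By Lemma 6 there are at most $(a+1)Q$ centers, and hence at most $(a+1)Q^22^{r_a}$ useful sets. It suffices to prove that every refinement adds a new center or a new useful stem.

Suppose that the refinement on $x$ adds neither. Let $P$ be a guard of $x$. We construct, for $j=0,\dots,a$, sets $U_j\in\mathcal U_j$ and centers $c_j\in\mathcal C_j$ with $c_j$ within $r_j$ of $U_j$. The sets $C_j=P\cup U_j$ will form an increasing chain in $[P,x]$ along which $f$ changes at every step. Start with $U_0=c_0=\emptyset$.

Suppose $U_j$ and $c_j$ are given, where $j\le a$. We claim that

$$\text{some } y\in Y \text{ satisfies } C_j\subseteq y \text{ and } f(y)\ne f(C_j). \tag{4}$$

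Since $U_j\subseteq x$, the set $\sigma=c_j\cap x$ is useful, and $|c_j\setminus x|\le r_a$. Step (R2) adds $\sigma$ to $S$, so by our assumption it was already there. We have $|C_j\setminus c_j|\le d+r_j$, so by (M1) some $w\in\mathcal W_a$ contains $C_j\setminus c_j$. The probe $\beta=(\sigma,w)$ fits $x$, and $\beta(x)\supseteq C_j$.

If (4) were false, then for every $\gamma$ that fits $x$ we would have
$$f(\beta(x)\cup\gamma(x))=f(C_j)=f(x).$$
A refinement takes place only when all copies are correct on $x$. Lemma 2 would then give $H(x)=f(x)$, although $x$ is a counterexample. This proves (4).

If $j<a$, apply Lemma 5(ii) to this $y$, with $C=C_j$ and $c=c_j$. Its assumptions hold because $[C_j,y]\subseteq[P,x]$. Step (R1) produces an output within $26k_j$ of $c_j\cup B$, where $B\in\mathcal F$, $B\subseteq x$ and $f(C_j\cup B)\ne f(C_j)$. Put $U_{j+1}=U_j\cup B$. The output is within $27k_j$ of $U_{j+1}$. It was not inserted, so some $c_{j+1}\in\mathcal C_{j+1}$ is within $27k_j+54k_j=r_{j+1}$ of $U_{j+1}$. This continues the construction.

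For $j=a$, claim (4) gives a chain $C_0\subseteq\dots\subseteq C_a\subseteq y$ in $[P,x]$ with $a+1$ changes of value. This is impossible, since $P$ is a guard. $\square$

**Result 1.** *Given $n,N,d$ and $a$, every $(N,d,a)$-guarded function is exactly learnable from membership and equivalence queries by a randomized algorithm in expected time*
$$(2^d\,nN)^{2^{O(a)}}.$$
*For constant $a$ this is $\mathrm{poly}(n,N,2^d)$. The hypotheses are circuits, and the final hypothesis is always equivalent to the target.*

**Proof.** Assume (M1)–(M3). Each refinement adds at most $(a+1)Q$ stems. Since $n,Q,M_a$ and $2^{r_a}$ are all at most $3^{k_a}$, Lemma 8 shows that the numbers of refinements, stems and probes are $2^{O(k_a)}$.

By Lemmas 3 and 7, each copy receives at most $nN$ counterexamples and runs in total time $2^{O(k_a)}$. Every counterexample goes to a copy or causes a refinement. So the algorithm receives "yes" after $2^{O(k_a)}$ equivalence queries, and each hypothesis has size $2^{O(k_a)}$.

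By Lemma 5(i), a call to Extend takes time $M_a^{a+1}\mathrm{poly}(n)$. The total time is therefore $2^{O(ak_a)}$, which has the stated form by (2).

If a run exceeds this bound, we stop it and start again with new masks. By Lemma 4 the expected number of runs is at most $4/3$. $\square$

Lemma 1 now gives the results of Section 2.

**Result 2.** *Consider decision trees with $s$ leaves, at most $d$ edges labeled 1 on each path, and monotone DNF leaves with $m$ terms in total. They are learnable from membership and equivalence queries, with circuit hypotheses, in expected time $\mathrm{poly}(n,s,m,2^d)$. In particular, trees of depth $O(\log n)$ with polynomial size monotone DNF leaves are learnable in expected polynomial time.*

**Result 3.** *For every constant $k$, the following classes are learnable in expected polynomial time from membership and equivalence queries, with circuit hypotheses.*

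(i) *Boolean functions of $k$ trees as in Result 2, each with $s,m\le\mathrm{poly}(n)$ and $d=O(\log n)$.*

(ii) *Decision trees of depth $O(\log n)$ in which at most $k$ nodes on each path test polynomial size monotone DNF and the other nodes test variables.*

### 4.6 Comparison with the earlier methods

The example in the introduction shows that branching on non-unate variables can take exponential time on the class of Result 2. Monotone DNF alone can require exponentially large CNF and exponentially large multiplicity automata [BBBKV00]. So the algorithms that are polynomial in those sizes do not give Result 2 either.

The other algorithm of [Bs93] needs a *monotone basis* for the class. This is a set $A$ of assignments such that every target is a conjunction of functions $g$, each having $g(x\oplus b)$ monotone for some $b\in A$. The assignments of weight at most $d$ form such a basis for trees of depth $d$ with monotone leaves. No basis is much smaller.

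**Observation 4.** *Every monotone basis for trees of depth $d$ with monotone DNF leaves of at most $n$ terms has at least $\binom nd$ members.*

**Proof.** Fix an assignment $u$ of weight $d$, and let $f$ be zero only at $u$. A tree for $f$ tests the elements of $u$ and outputs 1 if any of them is 0. Its remaining leaf is the disjunction of the other variables.

In a representation of $f$ over the basis, some conjunct $g$ has $g(u)=0$. If $g(x\oplus b)$ is monotone, then $g(b)=0$. Hence $f(b)=0$, and so $b=u$. $\square$

For $d=\Theta(\log n)$ such a basis has size $n^{\Theta(\log n)}$, while the time in Result 2 is polynomial.

## References

- [A88] D. Angluin. Queries and concept learning. *Machine Learning*, 2(4):319–342, 1988.
- [ANPS25] J. Alman, S. Nadimpalli, S. Patel and R. A. Servedio. Faster exact learning of $k$-term DNFs with membership and equivalence queries. arXiv:2507.20336, 2025.
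- [BBBKV00] A. Beimel, F. Bergadano, N. H. Bshouty, E. Kushilevitz and S. Varricchio. Learning functions represented as multiplicity automata. *Journal of the ACM*, 47(3), 2000.
- [BR92] A. Blum and S. Rudich. Fast learning of $k$-term DNF formulas with queries. In *Proceedings of the 24th ACM Symposium on Theory of Computing*, pages 382–389, 1992.
- [Bs93] N. H. Bshouty. Exact learning via the monotone theory. In *Proceedings of the 34th Symposium on Foundations of Computer Science*, pages 302–311, 1993.
- [Bs95] N. H. Bshouty. Simple learning algorithms using divide and conquer. In *Proceedings of the 8th Conference on Computational Learning Theory*, 1995.
- [BTW98] N. H. Bshouty, C. Tamon and D. K. Wilson. On learning decision trees with large output domains. *Algorithmica*, 20, 1998.
- [GLR01] D. Guijarro, V. Lavín and V. Raghavan. Monotone term decision lists. *Theoretical Computer Science*, 259, 2001.
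- [RS93] R. L. Rivest and R. E. Schapire. Inference of finite automata using homing sequences. *Information and Computation*, 103(2), 1993.
- [TSM00] E. Takimoto, Y. Sakai and A. Maruoka. The learnability of exclusive-or expansions based on monotone DNF formulas. *Theoretical Computer Science*, 241, 2000.
- [Val84] L. Valiant. A theory of the learnable. *Communications of the ACM*, 27(11):1134–1142, 1984.

## Appendix

**Lemma A1.** *Let $w$ contain each element of $[n]$ independently with probability at most $1/4$. For every fixed $X$, the probability that $w$ does not $j$-split $X$ is at most $3^{-k_j}$.*

**Proof.** We have $E[3^{|X\cap w|}]\le(3/2)^{|X|}\le3^{|X|/2}$. Apply Markov's inequality. $\square$

**Proof of Lemma 4.** There are $a+1\le\min(2n,2^n)$ values of $j$.

For (M1), fix a set of size at most $d+r_j$. The number of masks of $\mathcal W_j$ that contain it is binomial, with mean at least $64n$. By the Chernoff bound, this number is at most $n$ with probability at most $e^{-8n}$. Summing over all sets and all $j$, (M1) fails with probability at most $4^ne^{-8n}<1/100$.

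For (M2), fix $X$. By Lemma A1 and independence, the probability that some $n+1$ masks of $\mathcal W_j$ all fail to $j$-split $X$ is at most
$$(M_j3^{-k_j})^{n+1}\le64^{-n-1}.$$
So (M2) fails with probability at most $4^n\,64^{-n-1}\le1/64$.

For (M3), there are at most $N^2Q+NQ^2\le2Q^3$ sets to be split, and $M_j^2$ pairs of masks. The union of a pair satisfies the assumption of Lemma A1, also when the same mask is taken twice. So (M3) fails with probability at most

$$\sum_{j=0}^a2Q^3M_j^2\,3^{-k_j}\le\frac{2n\cdot2}{64n}=\frac1{16}.$$

The three failure probabilities sum to less than $1/4$. $\square$
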